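\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newcommand{\JJ}{\mathcal{J}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}
\title{The Stability Limit of DFT Computation for Signals with Known Random Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how stably the Discrete Fourier Transform (DFT) of a signal of length $N$ can be computed from $m$ samples, when the frequency support is a known random set of expected size $k$ and the sample positions may be optimized for that set. Assume $\log N=k^{o(1)}$. If $k=o(N)$ and $m/k\to\gamma\ge1$, the smallest worst-case noise gain over all sampling patterns converges in probability to $(1-\gamma^{-1/2})^{-1}$. We also find the limit when $k/N\to p<1/\gamma$. In particular, the condition number of the best square Fourier submatrix on such a support tends to infinity. In continuous time, if each of $N$ equal frequency bands is occupied independently with a fixed probability in $(0,1)$, the condition number of the best Riesz basis of exponentials also tends to infinity in probability. The main step is a law of large numbers for singular values that holds for all patterns of $O(k)$ samples at once.
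\end{abstract}

\section{Introduction}
Consider a signal $f\in\C^N$ whose Discrete Fourier Transform
\[
\F f(j)=\sum_{t\in\Z_N}f(t)\,e(-jt/N),\qquad e(x)=e^{2\pi i x},
\]
is known to vanish outside a set $\JJ\subseteq\Z_N$. Put $c=(\F f)_\JJ/N$. Reading $f$ on a \emph{sampling pattern} $\II\subseteq\Z_N$ gives the linear system
\begin{equation}
f_\II=F(\II,\JJ)\,c,\qquad F(\II,\JJ)=\big(e(tj/N)\big)_{t\in\II,\,j\in\JJ}.
\label{eq:system}
\end{equation}
However an algorithm organizes its arithmetic, it cannot be more stable than this system. Since $\JJ$ is known, the algorithm is free to pick the pattern that suits $\JJ$ best.
\begin{quote}
(Stability with known support) Given $\JJ$ and a budget of $m$ samples, placed wherever we like, by how much must errors in the samples be amplified?
\end{quote}

For some supports there is no amplification. If $\JJ$ is an interval whose length divides $N$, then $|\JJ|$ equally spaced samples make $F(\II,\JJ)$ a multiple of a unitary matrix. For the same support, consecutive samples can give an exponentially ill-conditioned matrix \cite{pan,barnett}. So the choice of pattern can matter a great deal.

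Pochimireddy, Siripuram and Osgood \cite{source} raised the question of stability for a random support of expected size $k$. They gave an algorithm with $O(k\log k)$ operations, and used the average size of the linear systems that it solves as a proxy for stability. This leaves open how well conditioned \eqref{eq:system} can actually be made. There are as many patterns of size $|\JJ|$ as there are supports of that size, so one might hope that a typical support has a well-conditioned square system, even if it is hard to find.

We show that it has none, provided $\log N=k^{o(1)}$ and $k/N$ stays away from $1$, and we find the exact asymptotic trade-off between the number of samples and the amplification of noise. The reason is that seeing a random support does not help in shaping the singular values: whichever pattern we select, they are distributed as if the support had been drawn afresh after the selection.

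Section \ref{sec:setup} summarizes the results and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:models} sets up notation, and Section \ref{sec:fixed} treats patterns that do not depend on the support. Sections \ref{sec:method} and \ref{sec:analysis} reduce arbitrary patterns to that case. The theorems are stated and proved in Section \ref{sec:final}, and the published results that we use are listed in Section \ref{sec:tools}.

\section{Problem setup and result summary}
\label{sec:setup}
\begin{defn}
Write $F=F(\II,\JJ)$. The \emph{worst-case gain} $G$ and the \emph{mean-square gain} $\bar G$ are given by
\[
G(\II,\JJ)^2=\frac{|\II|}{\lambda_{\min}(F^*F)},\qquad
\bar G(\II,\JJ)^2=\frac{|\II|}{|\JJ|}\tr\,(F^*F)^{-1}.
\]
Both are infinite if $F^*F$ is singular.
\end{defn}
Both gains equal $1$ when the columns of $F$ are orthogonal. The condition number of $F$ is at least $G$, because each column has norm $\sqrt{|\II|}$. Under white noise of variance $\sigma^2$, least squares has mean-square error $\bar G^2\sigma^2|\JJ|/|\II|$. Under an arbitrary noise vector $w$, its output $\hat c$ satisfies $\|\hat c-c\|\le G\|w\|/\sqrt{|\II|}$.

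No deterministic algorithm does better in the worst case, even if it is nonlinear and picks its samples adaptively. Suppose it reads $m$ distinct samples and guarantees $\|\hat c-c\|\le K\|w\|/\sqrt m$. Answer every query with zero, and let $\II$ be the pattern read. The output must be zero. These answers are also consistent with any $c$ and the noise $w=-Fc$, so $K\ge G(\II,\JJ)$.

Following \cite{source}, we write $\JJ\sim\Z_N^{\downarrow k}$ when the frequencies belong to $\JJ$ independently, each with probability $k/N$. The length $N$ need not be a power of $2$. Our asymptotic regime is
\begin{equation}
N\to\infty,\qquad \log N=k^{o(1)},\qquad k/N\to p,\qquad m/k\to\gamma\in[1,\infty),\qquad \gamma p<1.
\label{eq:regime}
\end{equation}
The growth condition holds, for example, whenever $k$ is at least a fixed positive power of $N$. The results are as follows.
\begin{enumerate}
\item \emph{Optimal gain} (Theorem \ref{thm:gain}). In the regime \eqref{eq:regime}, in probability,
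\begin{equation}
\min_{|\II|=m}G(\II,\JJ)\to G_*:=\frac{1}{\sqrt{1-p}-\sqrt{1/\gamma-p}},\qquad
\min_{|\II|=m}\bar G(\II,\JJ)^2\to\frac{\gamma(1-p)}{\gamma-1}.
\label{eq:limits}
\end{equation}
For $p=0$, twofold oversampling gives $G_*\approx3.41$, and ten percent oversampling gives $G_*\approx21.5$.
\item \emph{No stable square system} (Corollary \ref{cor:square}). In the same regime, the smallest condition number among the square matrices $F(\II,\JJ)$ tends to infinity in probability. With $k=N/2$ this is a statement about almost all subsets of $\Z_N$.
\item \emph{Continuous time} (Theorem \ref{thm:cont}). Let each of $N$ equal bands in $[0,1]$ be occupied independently with a fixed probability $p\in(0,1)$. With probability tending to one, every sampling set in $\mathbb R$ with prescribed stability constants exceeds the Landau rate by a fixed factor. The sampling set need not be periodic or lie on a grid.
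\end{enumerate}
The upper bounds in \eqref{eq:limits} are known and hold for every support. Our contribution is the converse, which shows that a typical support is asymptotically as bad as the worst one. All three results rest on a \emph{uniform law} (Theorem \ref{thm:uniform}): when $\log N=k^{o(1)}$, each fixed moment of the squared singular values is close to its expectation, simultaneously for all patterns of size $O(k)$.

\section{Related work}
\label{sec:related}
Fast algorithms for a known support appear in \cite{source,fast}, and for the closely related estimation problem in \cite{kapralov}. They give upper bounds on the number of samples and operations. Results on subset selection \cite{ravichandran,avron}, the first based on the barrier method of \cite{bss}, provide the patterns that attain \eqref{eq:limits}.

The constants in \eqref{eq:limits} come from the Marchenko--Pastur law when $p=0$ and from the MANOVA law when $p>0$. Farrell \cite{farrell} obtained the latter law for Fourier submatrices whose rows and columns are both random. Haikin, Zamir and Gavish \cite{hzg,welch} studied random subsets of a fixed frame and gave evidence, including moment inequalities, that this law is the best possible; see also \cite{monograph}. In all these works the frame is fixed before the random subset is drawn. Here the order is reversed, and this is the source of the difficulty.

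The closest result with the reversed order is due to Dong and Rudelson \cite{dong}. They show that a matrix with independent subgaussian entries contains no well-conditioned square submatrix of full size, unless one dimension is exponential in the other. The matrix $F(\Z_N,\JJ)$ has far less randomness, about $k\log(N/k)$ bits in total when $k\le N/2$.

Sets without good exponential bases have been obtained by special constructions. Ferguson, Mayeli and Sothanaphan \cite{fms} gave subsets of finite abelian groups whose best square Fourier submatrices have unbounded condition numbers, and noted that general lower bounds appear to be difficult. Kozma, Nitzan and Olevskii \cite{kno} constructed a bounded subset of $\mathbb R$ with no Riesz basis of exponentials, whereas every finite union of intervals has one \cite{kn}. The recent preprints \cite{lp,redundancy} study the trade-off between density and conditioning for exponential frames. We know of no earlier result showing that the best condition number is unbounded for a typical set.

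Our proof borrows several ideas. Random subsampling of a multilinear form is used by Aaronson and Ambainis \cite{aa}. The replacement of one variable at a time is Lindeberg's method \cite{chatterjee}. The use of gradients with short descriptions follows Chatterjee and Dembo \cite{cd} and Eldan \cite{eldan}, and bounding a selection bias by the information used follows Russo and Zou \cite{rz}. The calculations of Section \ref{sec:fixed} are routine uses of the resolvent method of \cite{mp}. The new part is the induction in Section \ref{sec:analysis}, which shows that the relevant gradients have short descriptions for every pattern.

\section{Sampling models}
\label{sec:models}
We use one notation for discrete and continuous time. Let $1\le k\le N$ and $p_N=k/N$. Let $\xi_0,\dots,\xi_{N-1}$ be independent Bernoulli variables of mean $p_N$, and $\JJ=\{a:\xi_a=1\}$. For a matrix $M$ we write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm and $\|M\|_{\max}$ for the largest modulus of an entry. Logarithms are natural and $N\ge3$.

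\begin{defn}
Fix $\Gamma\ge1$ and an integer $R\ge1$. A \emph{sampling model} consists of a set $\TT$ of at most $N^4$ times, a family of \emph{admissible} patterns $\II\subseteq\TT$ with $|\II|\le\Gamma k$, and matrices $V_0,\dots,V_{N-1}\in\C^{\TT\times R}$ with $\|V_a\|_{\max}\le k^{-1/2}$.
\end{defn}

Once a pattern $\II$ is specified, $V_a$ denotes the restriction to the rows in $\II$. Its columns then have norm at most $\sqrt\Gamma$. For $\zeta\in\{0,1\}^N$ put
\[
H_\II(\zeta)=\sum_a\zeta_aV_aV_a^*,\qquad H=H_\II=H_\II(\xi)=AA^*,\qquad A=(V_a)_{a\in\JJ}.
\]
The entry of $H_\II(\zeta)$ at $(t,t')$ depends only on $t$, $t'$ and $\zeta$, and not on the rest of $\II$. We write $\zeta^{-a}$ for $\zeta$ with coordinate $a$ set to zero.

The notation $X\lesssim Y$ means $X\le C(\log N)^CY$. The constant $C$ may depend on the fixed parameters of the model and on the power $l$ under discussion, but not on $N$, $k$ or $\II$. Maxima over $\II$ range over admissible patterns.

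\begin{defn}
A model is \emph{regular} if there is a number $B$ with $1\le B\lesssim1$ such that:
\begin{itemize}
\item[(A1)] $\max_\II\|H_\II\|\le B$, except on an event whose probability is $O(N^{-K})$ for every fixed $K$;
\item[(A2)] $|\tr(\Pi\,\E H_\II^l)|\lesssim k^{2/3}$ for each $l\ge1$, each $\II$, and each matrix $\Pi$ with $\|\Pi\|\le B$ and $\|\Pi\|_{\max}\le k^{-1/2}$.
\end{itemize}
\end{defn}

\subsection{The DFT model}
Take $\TT=\Z_N$, $R=1$ and $V_a(t)=k^{-1/2}e(at/N)$, and admit all patterns of size at most $\Gamma k$. Then $A=F(\II,\JJ)/\sqrt k$ and
\begin{equation}
\sum_aV_aV_a^*=(N/k)\,\Id.
\label{eq:tight}
\end{equation}

\begin{lemma}
\label{lem:dft}
The DFT model is regular.
\end{lemma}
\begin{IEEEproof}
If $k\ge N/2$, then (A1) holds with $B=2$ by \eqref{eq:tight}. Otherwise, let $x_1,x_2,\dots$ be independent and uniform in $\Z_N$, and let $P$ be an independent Poisson variable with mean $-N\log(1-k/N)\le2k$. The set $\{x_1,\dots,x_P\}$ has the law of $\JJ$. Put $M=\lceil C_1k\log^4N\rceil$, with $C_1$ large in terms of $\Gamma$. Then $\Pr(P>M)\le e^{4k-M}$. When $P\le M$, the event in Tool \ref{tool:rip} gives $\|H_\II\|\le2M/k$ for all $\II$. This proves (A1).

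A cyclic shift of $\xi$ by $b$ preserves its law and multiplies the $(t,t')$ entry of $H^l$ by $e(b(t-t')/N)$. Hence $\E H^l$ is diagonal. Its norm is $\lesssim1$, by (A1) and the trivial bound $\|H\|\le N$. Therefore $|\tr(\Pi\,\E H^l)|\lesssim|\II|k^{-1/2}\lesssim k^{1/2}$.
\end{IEEEproof}

\subsection{The multiband model}
Fix $p\in(0,1)$, $Q\ge1$ and $R$. Let $k=pN$, with $N$ large. For integers $a$ and $0\le n<R$, the functions
\[
\varphi_{a,n}(x)=\sqrt N\,e(-nNx)\,\mathbf 1_{[a/N,(a+1)/N)}(x)
\]
are orthonormal. For real $t$ put
\begin{equation}
V_a(t,n)=\int\varphi_{a,n}(x)e(tx)\,dx=N^{-1/2}e(at/N)\,h(t/N-n),\qquad h(u)=\int_0^1e(uy)\,dy.
\label{eq:band}
\end{equation}
Note that $|h(u)|\le\min\{1,1/(\pi|u|)\}$. Take $\TT=N^{-2}\Z\cap[0,RN)$. Admit the patterns with at most $Q$ points in each interval $[u,u+1)$, $u\in\Z$, so that $\Gamma=QR/p$.

\begin{lemma}
\label{lem:band}
In the multiband model $\sum_{a=0}^{N-1}V_aV_a^*\preceq4Q\,\Id$, and the model is regular with $B=4Q$.
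\end{lemma}
\begin{IEEEproof}
An admissible pattern splits into at most $2Q$ sets whose points are at distance at least $1$ from each other. By Bessel's inequality, Cauchy--Schwarz and Tool \ref{tool:mv},
\[
\sum_{a=0}^{N-1}\|V_a^*y\|^2\le\int_0^1\Big|\sum_{t\in\II}\overline{y_t}\,e(tx)\Big|^2dx\le4Q\|y\|^2.
\]
This gives the first claim and (A1).

For (A2), extend $\xi$ to an independent Bernoulli sequence on $\Z$. Let $U_b$ be diagonal with entries $e(bt/N)$, so that $U_bV_a=V_{a+b}$. For $b\ge0$, the matrix $U_bHU_b^*$ has the same law as $H'=\sum_{a=b}^{N+b-1}\xi_aV_aV_a^*$. Both $H$ and $H'$ have norm at most $B$, and their difference has rank at most $2bR$. With $X=\E H^l$ it follows that
\[
|\tr(\Pi X)-\tr(U_b^*\Pi U_bX)|\lesssim b.
\]
Let $\widetilde\Pi$ be the average of $U_b^*\Pi U_b$ over $0\le b<P$, where $P=\lceil N^{2/3}\rceil$. Summing a geometric series gives
\[
|\widetilde\Pi(t,t')|\le k^{-1/2}\min\Big\{1,\frac{N}{P\operatorname{dist}(t-t',N\Z)}\Big\}.
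\]
By admissibility, the squares of these minima sum to $O(N/P)$ in each row, so $\|\widetilde\Pi\|_F^2\lesssim N/P$. Also $\|X\|_F^2\lesssim N$. Hence $|\tr(\Pi X)|\lesssim P+N/\sqrt P\lesssim k^{2/3}$.
\end{IEEEproof}

\section{Fixed sampling patterns}
\label{sec:fixed}
In this section $\II$ does not depend on $\JJ$. For $z<0$ put
\[
Y_a=\Id+V_a^*\big(H_\II(\xi^{-a})-z\big)^{-1}V_a.
\]
This positive definite $R\times R$ matrix is independent of $\xi_a$. The Schur complement and Woodbury formulas give
\begin{equation}
\big[(A^*A-z)^{-1}\big]_{aa}=(-zY_a)^{-1}\quad(a\in\JJ),\qquad
V_a^*(H-z)^{-1}V_a=\begin{cases}\Id-Y_a^{-1},&a\in\JJ,\\ Y_a-\Id,&a\notin\JJ,\end{cases}
\label{eq:schur}
\end{equation}
where $[\,\cdot\,]_{aa}$ is the diagonal block indexed by $a$.

In the DFT model, let $\nu_{\II,\JJ}$ be the measure that gives mass $1/k$ to each of the $|\JJ|$ eigenvalues of $A^*A$. Its expectation $\bar\nu_\II$ is a probability measure.

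\begin{lemma}
\label{lem:fixed}
Assume \eqref{eq:regime}, and take any deterministic patterns with $|\II|=m$. Then $\int e^x\,d\bar\nu_\II$ is bounded. Every weak subsequential limit $\nu$ of $\bar\nu_\II$ satisfies
\[
\min\operatorname{supp}\nu\le\lambda_*:=\big(\sqrt{\gamma(1-p)}-\sqrt{1-\gamma p}\big)^2,\qquad
\int\frac{d\nu(x)}{x}\ge\frac{1-p}{\gamma-1}.
\]
\end{lemma}
\begin{IEEEproof}
Put $\gamma_N=m/k=\|V_a\|^2$ and $\kappa=(e^{\gamma_N}-1)/\gamma_N$. Then $\E\exp(\xi_aV_aV_a^*)=\Id+p_N\kappa V_aV_a^*$. By Tool \ref{tool:tropp} and \eqref{eq:tight}, $\E\tr e^H\le me^\kappa$. Thus $\int e^x\,d\bar\nu_\II\le1+\gamma_Ne^\kappa$.

Form $A^*A$ for the support $\JJ\cup\{0\}$, and let $\mu$ be its spectral measure at the coordinate vector of frequency $0$. This is a random probability measure with mean $\gamma_N$. Translating the support does not change $A^*A$, so $\E\mu=\bar\nu_\II$. Likewise the law of $Y_a$ does not depend on $a$. For $z<0$, \eqref{eq:schur} gives
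\[
s(z):=\int\frac{d\mu(x)}{x-z}=-\frac1{zY_0}.
\]
We compute $k^{-1}\E\tr(H-z)^{-1}$ in two ways. First we use that $H$ and $A^*A$ have the same nonzero eigenvalues, and then we use \eqref{eq:tight} and \eqref{eq:schur}. This gives
\[
\E s(z)-\frac{\gamma_N-1}{z}=(1-p_N)(\E Y_0-1)+p_N(1-\E Y_0^{-1}),
\]
which rearranges to
\begin{equation}
\E\Big[\frac{1-p_N}{s(z)}+z(1-p_Nz)s(z)\Big]=\gamma_N-1-(1-2p_N)z.
\label{eq:cavity}
\end{equation}

The probability measures on $[0,\infty)$ with mean at most $2\gamma$ form a weakly compact set. On this set $s(z)$ is continuous, and $s(z)\ge1/(2\gamma-z)$, for each $z<0$. Pass to a further subsequence along which $\mu$ converges in law, and keep the names $\mu$ and $s$ for the limit. Then $\E\mu=\nu$, and \eqref{eq:cavity} holds for $z<0$ with $p,\gamma$ in place of $p_N,\gamma_N$.

Suppose $s_0=\int d\nu/x$ is finite. By Jensen's inequality, $\E[1/s(z)]\ge1/s_0$. Letting $z\uparrow0$ in \eqref{eq:cavity} gives $(1-p)/s_0\le\gamma-1$. This proves the second inequality, and shows that $s_0=\infty$ when $\gamma=1$.

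Let $\lambda=\min\operatorname{supp}\nu$. Almost surely $\mu$ is supported on $[\lambda,\infty)$, and $\mu([0,4\gamma])\ge1/2$. So for $\re z<\lambda$,
\[
\frac{\lambda-\re z}{2(4\gamma+|z|)^2}\le\re s(z)\le|s(z)|\le\frac1{\lambda-\re z}.
\]
Both sides of the limiting identity \eqref{eq:cavity} are therefore analytic in this half-plane, and the identity holds throughout it. For real $z\in(0,\lambda)$ with $pz\le1$ we have $s(z)>0$. The expression in brackets is then at least $2\sqrt{(1-p)z(1-pz)}$, and we obtain
\[
\sqrt\gamma\ge\sqrt{1-pz}+\sqrt{(1-p)z}.
\]
The right side is strictly increasing as long as $pz<1-p$. It equals $\sqrt\gamma$ at $z=\lambda_*$, because $\sqrt{1-p\lambda_*}=\sqrt{(1-p)(1-\gamma p)}+p\sqrt\gamma$. Also $p\lambda_*\le\gamma p(1-p)<1-p$. Hence $\lambda\le\lambda_*$.
\end{IEEEproof}

In continuous time a cruder inequality is enough.

\begin{lemma}
\label{lem:fixedband}
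In the multiband model, fix $\II$ and $\eta>0$. Put
\[
r_\II=\E\tr H(H+\eta)^{-1},\qquad d_1=\frac{|\II|-r_\II}{Rk},\qquad d_2=1-\frac{r_\II}{Rk}.
\]
Then $d_1,d_2\ge0$ and
\[
1\le d_2\Big(1+\frac{4Qp\,d_1}{(1-p)\eta}\Big).
\]
\end{lemma}
\begin{IEEEproof}
We have $Rkd_1=\eta\,\E\tr(H+\eta)^{-1}$ and $Rkd_2=\eta\,\E\tr(A^*A+\eta)^{-1}$. Take $z=-\eta$. The first formula in \eqref{eq:schur} gives $\sum_a\E\tr Y_a^{-1}=RNd_2$. The second formula and Lemma \ref{lem:band} give
\[
(1-p)\sum_a\E\tr(Y_a-\Id)=\E\sum_{a\notin\JJ}\tr V_a^*(H+\eta)^{-1}V_a\le\frac{4QRk\,d_1}{\eta}.
\]
By Cauchy--Schwarz, $(RN)^2\le\big(\sum_a\E\tr Y_a\big)\big(\sum_a\E\tr Y_a^{-1}\big)$. Substituting the two estimates proves the lemma.
\end{IEEEproof}

\section{Proposed method: sketch and replace}
\label{sec:method}
We now let the pattern depend on the support. A direct union bound is of no use here. There are about as many patterns as typical supports, or more, so even one exceptional support per pattern could account for all supports.

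Instead we keep the chosen pattern and replace the support by an independent copy, one frequency at a time. The change in $\tr H^l$ at frequency $a$ is a polynomial in a few numbers of the form $v^*H^iv'$, where $v$ and $v'$ are columns of $V_a$. We estimate these numbers from a \emph{sketch} that records only a small random fraction of $\II$. A sketch carries far fewer than $k$ bits, too few to bias the sum of the changes.

The estimates are accurate if the vectors $H^iv$ with $i<l$ are \emph{flat}, meaning that all their entries are small. Flatness must also hold for all patterns at once, so the argument appears circular. However, many large entries in the vectors $H^lv$ would produce a large value of $\tr(\Pi H^l)$ for a suitable matrix $\Pi$. This trace can be sketched too, again using flatness only for powers below $l$. We can therefore use induction on $l$.

\subsection{Details}
Fix a regular sampling model.

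\begin{defn}
A \emph{test} is an admissible pattern $\II$ together with a matrix $\Pi\in\C^{\II\times\II}$ such that $\|\Pi\|\le B$ and each column $t$ of $\Pi$ has the form $\omega v$. Here $\omega\in\{0,\pm1,\pm i\}$, and $v$ is either the coordinate vector of $t$ or a column of some $V_b$. The choice of $\omega$ and $v$ is the \emph{label} of $t$.
\end{defn}

There are at most $5(NR+1)$ labels. The entry $\Pi(t',t)$ is determined by $t'$, $t$ and the label of $t$. We track the deviation of traces by
\[
\delta_l=\frac1k\,\E\max_{\text{tests }(\II,\Pi)}\re\tr\Pi\big(H_\II^l-\E H_\II^l\big)\qquad(l\ge1),
\]
where the inner expectation is taken with $\II$ held fixed. We track flatness, for $l\ge0$, by
\[
\psi_l(\II,a,\zeta)=\min\Big\{1,\ \max_{0\le i\le l}\big\|H_\II(\zeta^{-a})^iV_a\big\|_{\max}\Big\},\qquad
\Delta_l=\frac1k\,\E\max_\II\sum_a\xi_a\psi_l(\II,a,\xi).
\]
Clearly $\delta_l\ge0$, $\Delta_l\le1$ and $\Delta_0\le k^{-1/2}$.

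Given a test, $l\ge1$ and $\rho\in(0,1]$, draw independent subsets $\II_0,\dots,\II_l$ of $\II$, each keeping every point independently with probability $\rho$. The \emph{sketch} is the set
\[
Z=\{(i,t,\text{label of }t):0\le i\le l,\ t\in\II_i\}.
\]
Let $D_i$ be the diagonal matrix equal to $1/\rho$ on $\II_i$ and to zero elsewhere.

\section{Analysis}
\label{sec:analysis}
We bound $\delta_l$ in terms of $\Delta_{l-1}$, and then $\Delta_l$ in terms of $\delta_1,\dots,\delta_l$. The traces and increments below are always bounded by a fixed power of $N$. The exceptional event in (A1) therefore contributes $O(1/N)$ to their expectations, which all our bounds absorb.

\subsection{From flatness to traces}

\begin{lemma}
\label{lem:sketch}
Let $0\le q\le l$. Let the vectors $v,v'\in\C^\II$ and the matrices $M_1,\dots,M_q\in\C^{\II\times\II}$ have norms $\lesssim1$. Suppose that, whenever $0\le i\le j\le q$, at least one of $(M_1\cdots M_i)^*v$ and $M_{j+1}\cdots M_qv'$ has all entries of modulus at most $\psi$. Then, averaging over the random subsets,
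\[
\E\big|v^*D_0M_1D_1\cdots M_qD_qv'-v^*M_1\cdots M_qv'\big|\lesssim\rho^{-l}\psi.
\]
\end{lemma}
\begin{IEEEproof}
Write $D_i=\Id+X_i$. The diagonal entries of the $X_i$ are independent and centered, with variance at most $1/\rho$. The difference is a sum, over nonempty sets $\{i_1<\dots<i_r\}\subseteq\{0,\dots,q\}$, of terms
\[
x^*X_{i_1}W_1X_{i_2}\cdots W_{r-1}X_{i_r}y,\qquad x=(M_1\cdots M_{i_1})^*v,\quad y=M_{i_r+1}\cdots M_qv'.
\]
Each $W_j$ is a product of consecutive matrices $M_i$. By orthogonality, the second moment of such a term is at most
\[
\rho^{-r}\sum_{t_1,\dots,t_r}|x(t_1)|^2\,|W_1(t_1,t_2)|^2\cdots|W_{r-1}(t_{r-1},t_r)|^2\,|y(t_r)|^2.
\]
Every row and every column of $W_j$ has norm at most $\|W_j\|\lesssim1$. If the entries of $x$ are at most $\psi$, bound $|x(t_1)|$ by $\psi$ and sum over $t_1,\dots,t_r$ in this order. Otherwise bound $|y(t_r)|$ by $\psi$ and sum in the opposite order. In both cases the result is $\lesssim\rho^{-r}\psi^2$. Since $r\le l+1\le2l$, the lemma follows.
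\end{IEEEproof}

\begin{lemma}
\label{lem:traces}
For $l\ge1$ and $1/k\le\rho\le1$,
\[
\delta_l\lesssim\sqrt\rho+\rho^{-l}\sqrt{\Delta_{l-1}}.
\]
\end{lemma}
\begin{IEEEproof}
Let $(\II,\Pi)$ be a test attaining the maximum in $\delta_l$, chosen together with its labels as a function of $\xi$. Put $\Phi(\zeta)=\re\tr\Pi H_\II(\zeta)^l$. If $\xi'$ is an independent copy of $\xi$, then $k\delta_l=\E[\Phi(\xi)-\Phi(\xi')]$.

\emph{Step 1: replacement.}
Let $u_0,\dots,u_{N-1}$ be independent and uniform on $[0,1]$, and independent of $\xi,\xi'$. For $s\in[0,1]$, let $\zeta^s_b=\xi_b$ if $u_b\le s$, and $\zeta^s_b=\xi'_b$ otherwise. Put $\zeta^{(a)}=(\zeta^{u_a})^{-a}$ and $H_a=H_\II(\zeta^{(a)})$. Following $\Phi(\zeta^s)$ from $s=0$ to $s=1$ gives
\begin{equation}
\Phi(\xi)-\Phi(\xi')=\sum_a(\xi_a-\xi'_a)g_a,\qquad g_a=\re\tr\Pi\big[(H_a+V_aV_a^*)^l-H_a^l\big].
\label{eq:telescope}
\end{equation}
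Expand the power and use cyclicity of the trace. This expresses $g_a$ as the real part of a polynomial, depending only on $l$ and $R$, in numbers
\begin{equation}
v^*M_1\cdots M_qv'.
\label{eq:forms}
\end{equation}
Here $v,v'$ are columns of $V_a$ and each $M_i$ is $H_a$ or $\Pi$. At most $l-1$ factors are $H_a$, and at most one is $\Pi$.

\emph{Step 2: sketching.}
Let $\mathcal E$ be the event that the bound in (A1) holds for both $\xi$ and $\xi'$. On $\mathcal E$ we have $H_a\preceq H_\II(\xi)+H_\II(\xi')\preceq2B\,\Id$. So the numbers \eqref{eq:forms} have modulus at most $L=\Gamma(2B)^l$.

Draw the sketch $Z$ with fresh randomness. Replace each number \eqref{eq:forms} by the point of the disc $\{|w|\le L\}$ nearest to $v^*D_0M_1D_1\cdots M_qD_qv'$. Let $\tilde g_a(Z)$ be the resulting value of $g_a$. It involves only matrix entries at times recorded in $Z$. Hence $\tilde g_a(Z)$ is a function of $Z$, $a$ and $\zeta^{(a)}$ alone. Its modulus is always at most a deterministic number $L'\lesssim1$.

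In \eqref{eq:forms}, an initial segment and a disjoint final segment of the product cannot both contain $\Pi$. So one of them is $H_a^i$ with $i\le l-1$. On $\mathcal E$, Lemma \ref{lem:sketch} therefore applies with
\[
\psi=\max_{i\le l-1}\|H_a^iV_a\|_{\max}\lesssim\psi_{l-1}(\II,a,\zeta^{(a)}).
\]
Projection onto the disc does not increase the error, and the polynomial has Lipschitz constant $\lesssim1$ there. Thus on $\mathcal E$,
\begin{equation}
\E\big[\,|g_a-\tilde g_a(Z)|\ \big|\ \xi,\xi',u\,\big]\lesssim\rho^{-l}\psi_{l-1}(\II,a,\zeta^{(a)}).
\label{eq:error}
\end{equation}

\emph{Step 3: the total error.}
Write $\psi_a^s=\psi_{l-1}(\II,a,\zeta^s)$, which does not depend on $u_a$. Then
\[
\E[\zeta_a^s\psi_a^s]=s\,\E[\xi_a\psi_a^s]+(1-s)\,\E[\xi'_a\psi_a^s].
\]
For fixed $s$, the vector $\zeta^s$ has the law of $\xi$. Since $\Delta_{l-1}$ involves a maximum over all patterns, $\sum_a\E[\zeta^s_a\psi_a^s]\le k\Delta_{l-1}$, however $\II$ depends on $\xi$. Consequently
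\[
\sum_a\E[(\xi_a+\xi'_a)\psi_a^s]\le\min\Big\{2k,\frac{k\Delta_{l-1}}{\min(s,1-s)}\Big\}\le k\sqrt{\frac{2\Delta_{l-1}}{\min(s,1-s)}}.
\]
In \eqref{eq:error}, condition on $u_a=s$, sum over $a$ and integrate over $s$. We get
\begin{equation}
\E\sum_a(\xi_a+\xi'_a)\,|g_a-\tilde g_a(Z)|\lesssim k\rho^{-l}\sqrt{\Delta_{l-1}}+1/N.
\label{eq:total}
\end{equation}

\emph{Step 4: the sketched sum.}
For each possible value $z$ of the sketch put
\[
T_z=\sum_a(\xi_a-p_N)\,\tilde g_a(z).
\]
Since $\xi'_a$ is independent of $(Z,\zeta^{(a)})$, we have $\E\sum_a(\xi_a-\xi'_a)\tilde g_a(Z)=\E T_Z$.

Fix $z$ and condition on $u$ and $\xi'$. Then $\tilde g_a(z)$ depends only on those $\xi_b$ with $u_b<u_a$. So $T_z$ is a sum of martingale differences in the order given by $u$. Put $\theta=\sqrt\rho/L'$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
\E e^{\theta T_z}\le(1+p_N\rho)^N\le e^{k\rho}.
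\]
Each $z$ is a subset of a fixed set of size $n_0=5(l+1)(NR+1)|\TT|$, so $\sum_zn_0^{-|z|}\le(1+1/n_0)^{n_0}\le e$. By Jensen's inequality,
\[
\E\big[\theta T_Z-|Z|\log n_0\big]\le\log\E\sum_zn_0^{-|z|}e^{\theta T_z}\le1+k\rho.
\]
Now $\E|Z|\le(l+1)\Gamma k\rho$, $\log n_0\lesssim1$ and $k\rho\ge1$. Hence $\E T_Z\lesssim k\rho/\theta\lesssim k\sqrt\rho$. Together with \eqref{eq:telescope} and \eqref{eq:total}, this proves the lemma.
\end{IEEEproof}

\subsection{From traces to flatness}

\begin{lemma}
\label{lem:flat}
For $l\ge1$,
\[
\Delta_l\lesssim\big(\delta_1+\dots+\delta_l+k^{-1/3}\big)^{1/4}.
\]
\end{lemma}
\begin{IEEEproof}
Work on the event in (A1), and take any $\II$. For $a\in\JJ$ we have $H_\II(\xi^{-a})=H-V_aV_a^*$. By induction on $i$,
\[
(H-V_aV_a^*)^iV_a=\sum_{j\le i}H^jV_aC_j
\]
for some $R\times R$ matrices $C_j$ of norm $\lesssim1$. Fix $\varepsilon>0$, and let $n_i(\II)$ be the number of $a\in\JJ$ with $\|H^iV_a\|_{\max}>\varepsilon$. Then
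\begin{equation}
\sum_a\xi_a\psi_l(\II,a,\xi)\lesssim(\varepsilon+k^{-1/2})|\JJ|+\sum_{i=1}^ln_i(\II).
\label{eq:count}
\end{equation}

For each $a$ counted by $n_i(\II)$, pick one entry of $H^iV_a$ of modulus greater than $\varepsilon$. These are entries of $H^iA$ in distinct columns. Since $\|H^iA\|\le B^{i+1}$, each row contains at most $B^{2i+2}/\varepsilon^2$ of them. So we can keep at least $\varepsilon^2n_i(\II)/B^{2i+2}$ of them that also lie in distinct rows.

We build a test from the entries kept. If row $t$ contains the kept entry $(H^iv)(t)$, where $v$ is a column of $A$, let column $t$ of $\Pi$ be $\omega v$. Here $\omega\in\{\pm1,\pm\sqrt{-1}\}$ is chosen so that $\re\,\omega(H^iv)(t)\ge\varepsilon/2$. All other columns of $\Pi$ are zero. No column of $A$ is used twice, so $\|\Pi\|\le\|A\|\le B$. Also $\|\Pi\|_{\max}\le k^{-1/2}$. By construction,
\[
\frac{\varepsilon^3n_i(\II)}{2B^{2i+2}}\le\re\tr\Pi H^i\le\re\tr\Pi(H^i-\E H^i)+|\tr(\Pi\,\E H^i)|.
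\]
Take the maximum over $\II$ and then the expectation. By (A2),
\[
\E\max_\II n_i(\II)\lesssim\varepsilon^{-3}k\,(\delta_i+k^{-1/3}).
\]
Insert this in \eqref{eq:count} and choose $\varepsilon=(\delta_1+\dots+\delta_l+k^{-1/3})^{1/4}$.
\end{IEEEproof}

\section{Final result}
\label{sec:final}

\begin{theorem}[Uniform law]
\label{thm:uniform}
For each $l\ge1$ there is $c_l>0$ such that, in every regular sampling model,
\[
\E\max_\II\big|\tr H_\II^l-\E\tr H_\II^l\big|\le C(\log N)^C\,k^{1-c_l}.
\]
In particular this holds for $\JJ\sim\Z_N^{\downarrow k}$ and $H_\II=F(\II,\JJ)F(\II,\JJ)^*/k$, with the maximum over all $\II\subseteq\Z_N$ of size at most $\Gamma k$. In that case $1\le k\le N$ is arbitrary and $C$ depends only on $l$ and $\Gamma$.
\end{theorem}
\begin{IEEEproof}
We have $\Delta_0\le k^{-1/2}$. Suppose $\Delta_{l-1}\lesssim k^{-c}$ for some $c\in(0,1]$. Lemma \ref{lem:traces} with $\rho=k^{-c/(2l+1)}$ gives $\delta_l\lesssim k^{-c/(4l+2)}$. Lemma \ref{lem:flat} and the bounds on $\delta_1,\dots,\delta_l$ then give $\Delta_l\lesssim k^{-c'}$ for some $c'\in(0,1]$. By induction, $\delta_l\lesssim k^{-c_l}$ for every $l$. The matrices $\Pi=\pm\Id$ give tests, so the left side in the theorem is at most $k\delta_l$. The last assertions follow from Lemma \ref{lem:dft}.
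\end{IEEEproof}

\begin{theorem}[Optimal gain]
\label{thm:gain}
Let $\JJ\sim\Z_N^{\downarrow k}$ and assume \eqref{eq:regime}. Then the limits \eqref{eq:limits} hold in probability, both being infinite when $\gamma=1$. Moreover, for each $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one, the following holds for every $\II$ of size $m$: at least $\delta k$ eigenvalues of $F(\II,\JJ)^*F(\II,\JJ)/m$ are smaller than $G_*^{-2}+\varepsilon$.
\end{theorem}
\begin{IEEEproof}
For $l\ge1$, the $l$th moment of $\nu_{\II,\JJ}$ is $k^{-1}\tr H_\II^l$. We apply Theorem \ref{thm:uniform}, using $\log N=k^{o(1)}$, together with Markov's inequality and a diagonal argument. There are $l_N\to\infty$ and $\varepsilon_N\to0$ such that, with probability tending to one, the moments of $\nu_{\II,\JJ}$ and $\bar\nu_\II$ of orders $0,\dots,l_N$ differ by at most $\varepsilon_N$ for all $\II$ of size $m$. Call a support with this property \emph{typical}.

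Take any typical supports and any patterns of size $m$, along any sequence of lengths $N\to\infty$. Regard these as deterministic sequences. By Lemma \ref{lem:fixed}, $\bar\nu_\II$ has a weak limit $\nu$ along a subsequence. The bound on exponential moments shows that all moments of $\bar\nu_\II$ converge to those of $\nu$, and that $\nu$ is determined by its moments. Since the supports are typical, $\nu_{\II,\JJ}$ also converges weakly to $\nu$. By lower semicontinuity and Lemma \ref{lem:fixed}, along this subsequence,
\[
\liminf\nu_{\II,\JJ}\big([0,\lambda_*+\varepsilon/2)\big)\ge\nu\big([0,\lambda_*+\varepsilon/2)\big)>0,\qquad
\liminf\int\frac{d\nu_{\II,\JJ}(x)}x\ge\frac{1-p}{\gamma-1}.
\]
Apply this to the typical supports and patterns that minimize either quantity for each $N$. It follows that both bounds hold uniformly over typical supports and all patterns of size $m$. Now
\[
F^*F/m=(k/m)A^*A,\qquad\lambda_*=\gamma G_*^{-2},\qquad\bar G^2=\frac m{|\JJ|}\int\frac{d\nu_{\II,\JJ}(x)}x.
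\]
This proves the last assertion of the theorem and both lower bounds in \eqref{eq:limits}.

For the upper bounds we may assume $\gamma>1$. With probability tending to one, $n=|\JJ|$ satisfies $n<m<N$. The matrix $U=F(\Z_N,\JJ)/\sqrt N$ has orthonormal columns. Apply Tool \ref{tool:rav} to the projection $UU^*$, and let $\II$ be the complement of the $N-m$ indices that it provides. Since $U_\II^*U_\II=\Id-U_{\II^c}^*U_{\II^c}$,
\[
\lambda_{\min}(U_\II^*U_\II)\ge1-\Big(\sqrt{\tfrac mN\cdot\tfrac nN}+\sqrt{(1-\tfrac mN)(1-\tfrac nN)}\Big)^2
=\frac mN\Big(\sqrt{1-\tfrac nN}-\sqrt{\tfrac nm-\tfrac nN}\Big)^2.
\]
Thus $G(\II,\JJ)^{-1}\ge\sqrt{1-n/N}-\sqrt{n/m-n/N}$. Tool \ref{tool:ab} gives a pattern with $\bar G^2\le\frac{m(N-n+1)}{N(m-n+1)}$. As $n/k\to1$ in probability, these bounds tend to the values in \eqref{eq:limits}.
\end{IEEEproof}

\begin{corollary}
\label{cor:square}
Let $\JJ\sim\Z_N^{\downarrow k}$, with $N\to\infty$, $\log N=k^{o(1)}$ and $k/N\to p<1$. For each fixed $K$, with probability tending to one, every square matrix $F(\II,\JJ)$ has condition number greater than $K$. In particular, only $o(2^N)$ subsets $\JJ$ of $\Z_N$ admit a square matrix $F(\II,\JJ)$ with condition number at most $K$.
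\end{corollary}
\begin{IEEEproof}
Take $m=\lceil k+k^{2/3}\rceil$, so that $\gamma=1$ and $|\JJ|\le m$ with probability tending to one. Any pattern of size $|\JJ|$ can be enlarged to size $m$, and this does not decrease $\lambda_{\min}(F^*F)$. By Theorem \ref{thm:gain}, the smallest singular values of the square matrices are uniformly $o(\sqrt k)$ in probability. Their largest singular values are at least $\sqrt{|\JJ|}$. For the last claim take $k=N/2$.
\end{IEEEproof}

We turn to continuous time. Let $S\subseteq[0,1]$ have measure $|S|>0$. A set $\Lambda\subset\mathbb R$ is \emph{$(\alpha,\beta)$-stable} for $S$ if
\begin{equation}
\alpha\|g\|^2\le\sum_{t\in\Lambda}\Big|\int_Sg(x)e(tx)\,dx\Big|^2\le\beta\|g\|^2\qquad\text{for all }g\in L^2(S).
\label{eq:frame}
\end{equation}
Its lower density is $\mathrm D^-(\Lambda)=\liminf_{T\to\infty}\inf_x|\Lambda\cap[x,x+T)|/T$. The Landau rate of $S$ is $|S|$.

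\begin{theorem}[Continuous time]
\label{thm:cont}
Fix $p\in(0,1)$. Let $\JJ\sim\Z_N^{\downarrow pN}$ and $S=\bigcup_{a\in\JJ}[a/N,(a+1)/N)$, and let $N\to\infty$.
\begin{enumerate}
\item Fix $0<\alpha\le\beta$. With probability tending to one, every $(\alpha,\beta)$-stable set $\Lambda\subset\mathbb R$ for $S$ satisfies
\[
\mathrm D^-(\Lambda)\ge(1+\varepsilon)|S|,\qquad\varepsilon=\frac{(1-p)\alpha}{400\beta}.
\]
\item Fix $K\ge1$. With probability tending to one, $L^2(S)$ has no Riesz basis $\{e(tx)\}_{t\in\Lambda}$, $\Lambda\subset\mathbb R$, whose upper and lower Riesz bounds have ratio at most $K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We may assume $|S|=p+o(1)$. Taking $g(x)=e(-t_0x)$ with $t_0\in\Lambda$ shows that \eqref{eq:frame} forces $\beta\ge|S|$, so we may also assume $\beta\ge p/2$. Now take any real $t_0$. For $|t-t_0|\le1/3$ the integral in \eqref{eq:frame} has modulus at least $|S|/2$. So a stable set has at most $4\beta/|S|$ points in any interval of length $2/3$, and at most $Q=9\beta/p$ points in any unit interval.

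Choose $\eta>0$ so small that
\begin{equation}
\frac{5\eta}\alpha+\frac{180\beta}{(1-p)\alpha}\Big(\frac{5\eta}\alpha+\varepsilon\Big)<1.
\label{eq:eta}
\end{equation}
Then fix $R$ with $2C_0Q\log(2R)/R\le\eta$, where $C_0$ is the absolute constant in \eqref{eq:tail} below. Consider the multiband model with these $p,Q,R$. Approximate $x/(x+\eta)$ uniformly on $[0,4Q]$ by polynomials. Lemma \ref{lem:band} and Theorem \ref{thm:uniform} show that, with probability tending to one,
\begin{equation}
\max_\II\big|\tr H_\II(H_\II+\eta)^{-1}-r_\II\big|=o(N).
\label{eq:unifband}
\end{equation}

Suppose that \eqref{eq:unifband} holds and that $\Lambda$ is stable with $\mathrm D^-(\Lambda)<(1+\varepsilon)|S|$. Then some half-open interval of length $RN$ contains at most $(1+\varepsilon)R|\JJ|$ points of $\Lambda$. Translating $\Lambda$ preserves \eqref{eq:frame}, so we take this interval to be $[0,RN)$. By \eqref{eq:band} and the decay of $h$, for each $a$,
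\begin{equation}
\sum_{t\in\Lambda\setminus[0,RN)}\ \sum_{n=0}^{R-1}|V_a(t,n)|^2\le4Q\sum_{n=0}^{R-1}\ \sum_{u\in\Z\setminus[0,R)}\frac1{(u-n)^2}\le C_0Q\log(2R).
\label{eq:tail}
\end{equation}
Let $A_0$ be the matrix with entries $V_a(t,n)$, with rows $t\in\Lambda\cap[0,RN)$ and with $R|\JJ|$ columns $(a,n)$, $a\in\JJ$. Apply \eqref{eq:frame} to linear combinations of the $\varphi_{a,n}$. This gives $A_0^*A_0\succeq\alpha\Id-W$, where $W\succeq0$ and $\tr W\le C_0Q|\JJ|\log(2R)$. At most $2\tr W/\alpha$ eigenvalues of $W$ exceed $\alpha/2$. So at most a fraction $\eta/\alpha$ of the eigenvalues of $A_0^*A_0$ are below $\alpha/2$.

Within each interval $[u,u+1)$, move the points of $\Lambda\cap[0,RN)$ by at most $Q/N^2$ to distinct points of $\TT$. This gives an admissible pattern $\II$. The derivative of $V_a(t,n)$ in $t$ has modulus at most $2\pi N^{-1/2}$, so the matrix $A$ of this pattern satisfies $\|A-A_0\|_F=O(N^{-3/2})$. For large $N$, at most a fraction $\eta/\alpha$ of the eigenvalues of $A^*A$ are below $\alpha/3$. Therefore
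\[
R|\JJ|-\tr H(H+\eta)^{-1}=\eta\tr(A^*A+\eta)^{-1}\le\frac{4\eta}\alpha R|\JJ|.
\]
By \eqref{eq:unifband}, the quantities in Lemma \ref{lem:fixedband} satisfy $d_2\le4\eta/\alpha+o(1)$ and $d_1\le d_2+\varepsilon+o(1)$. For large $N$ we thus have $d_2\le5\eta/\alpha$ and $d_1\le5\eta/\alpha+\varepsilon$. Since $4Qp=36\beta$, Lemma \ref{lem:fixedband} now contradicts \eqref{eq:eta}. This proves the first claim.

For the second claim, each exponential has squared norm $|S|$, so the Riesz bounds would lie in $[|S|/K,K|S|]$. The set $\Lambda$ would then be $(p/(2K),K)$-stable. By Tool \ref{tool:landau} it has $\mathrm D^-(\Lambda)=|S|$, which contradicts the first claim.
\end{IEEEproof}

We end with the limits of these results. The proofs give no rate of divergence in Corollary \ref{cor:square} or Theorem \ref{thm:cont}, and we do not claim that the value of $\varepsilon$ in Theorem \ref{thm:cont} is sharp. The patterns that attain \eqref{eq:limits} do not come with an $O(k\log k)$ reconstruction. Finally, some restriction on $N$ in terms of $k$ is necessary. For a random support of fixed size $n$ and $N\to\infty$, the points $(tj/N)_{j\in\JJ}$ equidistribute modulo $1$, so suitable rows approximate the $n$-point DFT matrix. We do not know how far the condition $\log N=k^{o(1)}$ can be relaxed.

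\section{List of tools/existing results used}
\label{sec:tools}
\begin{enumerate}
\item\label{tool:rip} \emph{(Restricted isometry, upper bound \cite{rv}, \cite[Theorem 12.31]{fr}.)} There is an absolute constant $C$ with the following property. Let $x_1,\dots,x_M$ be independent and uniform in $\Z_N$, with $M\ge Cs\log^4N$. With probability at least $1-N^{-\log^3N}$, every $y\in\C^N$ with at most $s$ nonzero entries satisfies
\[
\sum_{i=1}^M\Big|\sum_ty_t\,e(x_it/N)\Big|^2\le2M\|y\|^2.
\]

\item\label{tool:mv} \emph{(Mean value inequality \cite{mv}.)} If finitely many real numbers $t$ are at distance at least $1$ from each other, then $\int_0^1|\sum_ty_te(tx)|^2dx\le2\sum_t|y_t|^2$.

\item\label{tool:tropp} \emph{(Matrix cumulant bound \cite[Lemma 3.4]{tropp}.)} Independent bounded random Hermitian matrices $X_a$ satisfy
\[
\E\tr\exp\Big(\sum_aX_a\Big)\le\tr\exp\Big(\sum_a\log\E e^{X_a}\Big).
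\]

\item\label{tool:rav} \emph{(Principal submatrices \cite[Theorem 1.7]{ravichandran}.)} Let $0\preceq P\preceq\Id$ be an $N\times N$ matrix with trace $\tau N$. If $b\le1-\tau$ and $bN$ is a positive integer, then $P$ has a principal submatrix of size $bN$ with norm at most $\big(\sqrt{(1-b)\tau}+\sqrt{b(1-\tau)}\big)^2$.

\item\label{tool:ab} \emph{(Row selection \cite{avron}.)} Let $U$ be an $N\times n$ matrix with orthonormal columns, and $n\le m\le N$. Some set $\II$ of $m$ rows satisfies $\tr(U_\II^*U_\II)^{-1}\le n(N-n+1)/(m-n+1)$.

\item\label{tool:landau} \emph{(Landau's density theorem \cite{landau}.)} If $S$ is a finite union of bounded intervals and $\{e(tx)\}_{t\in\Lambda}$ is a Riesz basis of $L^2(S)$, then $\mathrm D^-(\Lambda)=|S|$.
\end{enumerate}

\end{document}
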